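\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\tO}{\widetilde O}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{Rank-sensitive query complexity of statistical leverage scores in the quantum-inspired model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A\in\R^{m\times n}$ have rank $r$, and put $K=\|A\|_F^2/\sigma_{\min}^2(A)$. Given sampling and query access to $A$, Zuo and Xiang approximate a statistical leverage score to additive error $\epsilon$ in time of order $r^6K^{12}/\epsilon^{12}$. Later quantum-inspired solvers lower the cost, but their bounds are still at least $K^2/\epsilon^2$. We obtain \emph{relative} error $\epsilon$ with $\tO(\sqrt r\,K+r^{5/4}K^{3/4}+K/\epsilon^2)$ queries. We also prove that $\widetilde\Omega(\sqrt r\,K+r^2+K/\epsilon^2)$ queries are necessary, even for additive error. The two bounds agree when $K\ge r^3$. For matrices of full column rank we match the lower bound throughout its range, so that the query complexity is $\widetilde\Theta(\sqrt r\,K+r^2+K/\epsilon^2)$.

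\medskip\noindent{\bf Keywords:} Statistical leverage scores, Sample model, Query complexity, Randomized algorithm.
\end{abstract}

\section{Introduction}
The leverage score of a row measures how far the other rows are from being able to replace it. These scores serve as regression diagnostics and as sampling probabilities in randomized linear algebra. Fast algorithms such as that of Drineas et al.\ \cite{DMMW} approximate all of them, but read the whole matrix. A quantum computer can estimate one score at a cost that is only polylogarithmic in the dimensions \cite{LZ}. Write $K=\|A\|_F^2/\sigma_{\min}^2(A)$. The algorithm of Shao \cite{Shao} uses a block-encoding of $A/\|A\|_F$ only $\tO(\sqrt K/\epsilon)$ times.

Tang \cite{Tang}, building on Frieze, Kannan and Vempala \cite{FKV}, showed that length-squared sampling gives classical algorithms a similar independence of the dimensions. In that model Zuo and Xiang \cite{ZX} approximate a leverage score to additive error $\epsilon$, with failure probability $\delta$, in time $O(r^6K^{12}\epsilon^{-12}\delta^{-3}\operatorname{polylog}(mn))$. (We take their truncation parameter $k$ to be the rank $r$, as their guarantee requires.) Better bounds follow from linear system solvers, since the $i$-th score is the $i$-th entry of the minimum-norm solution of $A^Tx=A^Te_i$. With $\kappa$ the condition number, the solver of Chepurko et al.\ \cite{CCHLW} costs $\tO(K^2\kappa^2/\epsilon^4)$, and that of Chen et al.\ \cite{Chen} costs $\tO(K^2\kappa^2/\epsilon^2)$. See also \cite{SM,BT}. All these bounds are at least quadratic in $K$.

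Mande and Shao \cite{MS} proved a lower bound $\widetilde\Omega(K)$ for sampling from the solution of a linear system. Chakrabarti et al.\ \cite{CHKO} recently raised it to $\Omega(K^2/\log K)$. Their matrices have $r=\Theta(K)$, and their results do not cover scalar quantities such as leverage scores. Eldan \cite{Eldan} bounded from below the number of complete samples needed for an entry of an inverse covariance matrix.

In this paper we separate the roles of $r$ and $K$. About $K$ rows must be drawn by length before every direction of the row space is seen, and a row has $r$ degrees of freedom. This suggests a cost of $rK$. We show that most of these rows can be discarded after only about $\sqrt r$ of their entries have been read, and that no algorithm does better.

Several ingredients have antecedents. The $\sqrt r$ threshold for testing one vector comes from Forrelation \cite{AA}, and our estimator uses adaptive importance sampling as in \cite{BGGS}. Rejection along a reverse martingale is an idea from Bernoulli factories \cite{LKPR}. We also use the decreasing ridge parameter of \cite{KLMMS} and a form of repeated halving \cite{CLMMPS}.

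\begin{Definition}
Let $A=U_A\Sigma_AV_A^T$ be the thin singular value decomposition of $A$. The statistical leverage score of row $i$ is $\ell_i=\|(U_A)_{i,:}\|^2$. It depends only on the column space of $A$.
\end{Definition}

We write $A_{i,:}$ and $A_{:,j}$ for rows and columns, $\sigma_{\min}$ for the least nonzero singular value, and $\preceq$ for the semidefinite order. A tilde hides powers of $\log(2K/\epsilon)$, and never hides a dependence on $m$ or $n$. Our main results are the following.

\begin{Theorem}\label{thm:upper}
Suppose that $A\in\R^{m\times n}$ satisfies the sample model, and that we are given $r\le K$ with $\operatorname{rank}A\le r$ and $\|A\|_F^2/\sigma_{\min}^2(A)\le K$. For $i\in[m]$ and $\epsilon,\delta\in(0,1)$, one can compute $\tilde\ell_i$ with $|\tilde\ell_i-\ell_i|\le\epsilon\ell_i$, with probability at least $1-\delta$, using
\[
\tO\Big(\big(\sqrt r\,K+r^{5/4}K^{3/4}+K/\epsilon^2\big)\log\tfrac2\delta\Big)
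\]
queries and $\tO\big((r^{5/2}+\epsilon^{-2})K\log(mn)\log\frac2\delta\big)$ time. If $n\le r$, in particular if $A$ has full column rank, the term $r^{5/4}K^{3/4}$ can be replaced by $r^2$.
\end{Theorem}

\begin{Theorem}\label{thm:lower}
Let $r\ge2$, $K\ge10r$ and $0<\epsilon\le1/20$. Suppose that an algorithm in the sample model finds $\ell_1$ to additive error $\epsilon$, with probability $2/3$, for every $A$ with $n=\operatorname{rank}A=r$ and $\|A\|_F^2/\sigma_{\min}^2(A)\le K$. Then its worst-case number of queries is
\[
\Omega\Big(\frac{\sqrt r\,K+r^2}{(\log K)^{O(1)}}+\frac K{\epsilon^2}\Big).
\]
\end{Theorem}

Since $\ell_i\le1$, the two theorems match up to logarithms for full column rank. For general matrices they match when $K\ge r^3$, when $K=O(r)$, and when $\epsilon\le r^{-1/2}$. In the remaining range they differ by a factor of at most $\tO(r^{3/8})$.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:alg} describes the algorithms, and Section~\ref{sec:analysis} proves Theorem~\ref{thm:upper}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}, and Section~\ref{sec:concl} concludes.

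\section{Sample model and data structure}\label{sec:model}
We use the access of \cite[Assumption 1 and Lemma 2]{ZX}.

\begin{Assumption}
Each of the following operations counts as one query:
\begin{enumerate}
\item reading $A_{ij}$, $\|A_{i,:}\|$, $\|A_{:,j}\|$ or $\|A\|_F$;
\item drawing a column with probability proportional to its squared norm;
\item drawing a position in a given row or column with probability proportional to the squared entry.
\end{enumerate}
\end{Assumption}

Binary trees support each operation in time $O(\log mn)$ \cite{Tang}. Operations 2 and 3 together draw a row by its squared norm, so the model is invariant under transposition. Arithmetic is exact. For the upper bound we rescale so that $\|A\|_F^2=K$, and hence $\sigma_{\min}(A)\ge1$.

A \emph{list} of $A$ is a matrix $C\in\R^{m\times d}$ whose columns are known multiples of known columns of $A$. We can read its entries and column norms and sample from its columns. In general we cannot sample from its rows, and we do not know their norms.

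A \emph{Poisson sample with intensities $\mu_i$} contains each index $i$ an independent $\operatorname{Poi}(\mu_i)$ number of times. Intensities add under independent unions. Moving or discarding points independently gives another Poisson sample. To \emph{thin} from $\mu$ to $\mu'\le\mu$ is to keep each point with probability $\mu'/\mu$.

Put $\Lambda=c_0\log(2K/\epsilon)$ for a large constant $c_0$. We use the matrix Bernstein inequality in the following form.

\begin{Lemma}[\cite{Tropp}]\label{lem:bern}
Let $Q\succeq0$ and $\eta\le1$. Let $X_k\succeq0$ be independent random matrices with ranges in a fixed subspace of dimension at most $r$. If $X_k\preceq\eta^2Q/\Lambda$ and $\sum\E X_k\preceq Q$, then $-\eta Q\preceq\sum(X_k-\E X_k)\preceq\eta Q$ with probability at least $1-2re^{-\Lambda/3}$.
\end{Lemma}

The lemma also applies to sums over a Poisson sample, which are limits of Bernoulli sums. The upper bound relies on $\tO(K)$ events that each fail with probability $re^{-\Omega(\Lambda)}$. We say that these hold \emph{with high probability}, and we count expected costs up to the first failure.

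\section{Algorithm description}\label{sec:alg}
\subsection{Subsampling algorithms}
In this subsection $C$ is a list with $d$ columns and rows $a_i^T$, and $F=\|C\|_F^2$. We start with linear forms, for which the method is easiest to see.

\begin{Lemma}\label{lem:linear}
For $x\in\R^d$, a Poisson sample with intensities $\langle a_i,x\rangle^2$ can be drawn, and its rows read, with $\tO(\|x\|^2F+d\|Cx\|^2+d)$ expected queries and operations.
\end{Lemma}

\begin{proof}
Let $J$ be a tuple of $t$ independent indices with law $x_j^2/\|x\|^2$. For a row $a$, let $X_J$ be the average of $\|x\|^2a_j/x_j$ over $J$. Then $\E X_J=\langle a,x\rangle$ and $\operatorname{Var}X_J\le\|x\|^2\|a\|^2/t$.

For $t=1,2,4,\dots$ we maintain a Poisson sample of pairs $(i,J)$ with intensity $\Pr(J)X_J^2$. For $t=1$ this equals $\|x\|^2C_{ij}^2$ on the support of $x$, which column sampling provides. To double $t$, attach a fresh tuple on a random side. A tuple $J$ with halves $J',J''$ now has intensity $\Pr(J)(X_{J'}^2+X_{J''}^2)/2$, which we thin to $\Pr(J)X_J^2$. Once $t\ge d$, read the row and thin from $\E X_J^2$ to $\langle a,x\rangle^2$. Stage $t$ has at most $\|Cx\|^2+\|x\|^2F/t$ points in expectation, and each costs $\tO(t)$.
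\end{proof}

Now let $0\preceq B\preceq I$ be known. Applying Lemma~\ref{lem:linear} to each eigenvector of $B$ would cost $dF$. To reach $\sqrt d\,F$, we let the entries already read choose the linear form.

Fix a row $a$. Let $w$ be the uniform law on $[d]$, except that we take $w_j=a_j^2/\|a\|^2$ when $C=A$. For a tuple $J$ of $t$ independent draws from $w$, where $t$ is a power of two, define
\[
x_J=\frac1t\sum_{j\in J}\frac{a_j}{w_j}Be_j,\qquad
q_{J,k}=\frac{t\,x_{J,k}^2}{\|x_J\|^2}+q_{J',k}+q_{J'',k}.
\]
Here $J',J''$ are the halves of $J$, their terms are omitted when $t=1$, and $0/0=0$. Thus $\sum_kq_{J,k}\le t\log_2(2t)$. Given $J$, draw independent counts $N_k\sim\operatorname{Poi}(q_{J,k})$ and put
\[
Z(J,N)=\sum_kN_kx_{J,k}a_k/q_{J,k}.
\]
Then $\E[Z\mid J]=\langle x_J,a\rangle$ and $\E Z=a^TBa$. Computing $Z$ needs only the entries indexed by $J$ and by the support of $N$.

\begin{algorithm}[H]
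\caption{Sampling rows by a quadratic form.}\label{alg:quad}
\begin{algorithmic}[1]
\REQUIRE A list $C$, a matrix $0\preceq B\preceq I$, and $s>0$.
\ENSURE A Poisson sample of rows with intensities $s\,a_i^TBa_i$.
\STATE Draw triples $(i,j,k)$ with intensity $s|B_{jk}|C_{ij}^2$. Swap $j$ and $k$ with probability $1/2$, and thin to $s|C_{ij}B_{jk}C_{ik}|$.
\STATE Put $J=(j)$ and $N=e_k+\operatorname{Poi}(q_J)$. Keep $(i,J,N)$ with probability $|Z(J,N)|\big/\sum_lN_l|x_{J,l}C_{il}|/q_{J,l}$.
\STATE While the tuples have length less than $d$, update each point $(i,J',N')$ as follows. Attach a fresh tuple of the same length on a random side to get $J$, and put $N=N'+\operatorname{Poi}(q_J-q_{J'})$. Keep $(i,J,N)$ with probability $|\E Y|/\E|Y|$. Here $Y=Z(J^*,N^*)$, where $J^*$ is a random half of $J$ and the $N_k^*\sim\operatorname{Bin}(N_k,q_{J^*,k}/q_{J,k})$ are independent.
\STATE Read each surviving row, and keep it with probability $\E Z/\E|Z|$.
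\end{algorithmic}
\end{algorithm}

\begin{Lemma}\label{lem:quad}
Algorithm~\ref{alg:quad} has the stated output. With $\Phi=\tr(CBC^T)$, it makes $\tO(s\sqrt d\,F+sd\sqrt{F\Phi})$ expected queries. If $C=A$, it makes $\tO(s\sqrt d\,F+sd\Phi)$.
\end{Lemma}

\begin{proof}
We claim that after each stage the point $(i,J,N)$ has intensity $s\Pr(J,N)|Z(J,N)|$. Before the thinning in step 2 its intensity is
\[
s\sum_k|a_jB_{jk}a_k|\Pr(N-e_k\mid J)=s\Pr(J,N)\sum_kN_k|x_{J,k}a_k|/q_{J,k},
\]
so the claim holds for $t=1$. Given the sum of two independent Poisson variables, each summand is binomial. Hence the intensity before the thinning in step 3 is $s\Pr(J,N)\E|Y|$. Since $x_J=(x_{J'}+x_{J''})/2$, we have $\E Y=Z(J,N)$, and the claim follows. The law of $Y$ depends only on entries already read. Row $i$ enters step 4 with intensity $s\E|Z|$ and leaves with intensity $s\,a_i^TBa_i$.

Step 1 draws at most $s\sqrt d\,F$ points in expectation, because $\sum_k|B_{jk}|\le\sqrt d$. For either choice of $w$ we have $\sum_ja_j^2/w_j\le d\|a\|^2$. As $t\le2d$, this gives $\E\|x_J\|^2\le3d\|a\|^2/t$. Also $\operatorname{Var}(Z\mid J)\le\|x_J\|^2\|a\|^2/t$. Therefore
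\[
\E|Z|\le\E|\langle x_J,a\rangle|+\sqrt{3d}\,\|a\|^2/t .
\]
The first term is at most $\sum_j|a_j(Ba)_j|\le\|a\|(a^TBa)^{1/2}$, and these bounds sum over the rows to at most $\sqrt{F\Phi}$. If $C=A$, then $\langle x_J,a\rangle$ has mean $a^TBa$ and variance at most $\|a\|^2a^TBa/t$. The first term is then at most $2a^TBa+\|a\|^2/t$. Each point of stage $t$ causes $\tO(t)$ further expected queries before it is next thinned. Summing over the stages proves both bounds.
\end{proof}

\begin{remark}[Running time]\label{rem:time}
It is not necessary to compute $\E|Y|$. Let $\bar Y\ge|Y|$ be the same sum with the entries of $B$ and $a$ replaced by their absolute values, and with $q$ unchanged. Its mean is explicit. We can sample the law weighted by $\bar Y$: choose a term in proportion to its mean, force it to occur, and draw the rest as usual. Accepting with probability $|Y|/\bar Y$ then gives a coin of bias $\pi=\E|Y|/\E\bar Y$.

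Let $h=\lceil\log_2d\rceil+2$. Toss this coin until $b=\lceil h^2\Lambda\rceil$ heads appear, and let $G$ be the number of tosses divided by $b$. Then $\E G=1/\pi$. Keep the point with probability $\min\{1,(1-1/h)G|\E Y|/\E\bar Y\}$. By the Chernoff bound, the minimum changes the expectation by a relative amount $e^{-\Omega(\Lambda)}$. The factors $1-1/h$ are offset by multiplying $s$ by a known number that is at most $4$. Step 4 is treated in the same way. The output can thus be coupled to equal the exact sample with high probability.

A stage uses $O(bs)\sum_i\sum_{j,k}|C_{ij}B_{jk}C_{ik}|=\tO(s\sqrt d\,F)$ expected tosses, each costing $\tO(d^2)$. So Algorithm~\ref{alg:quad} takes $\tO(sd^{5/2}F+d^2)$ expected operations.
\end{remark}

\begin{Lemma}\label{lem:gram}
For $\eta\le1/2$, with high probability we can find $G=I+\sum_ic_ia_ia_i^T$, with all $c_i\ge0$, such that
\[
(1-\eta)(C^TC+I)\preceq G\preceq(1+\eta)(C^TC+I).
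\]
This takes $\tO(\eta^{-2}(\sqrt d\,F+d\sqrt{rF}))$ expected queries, or $\tO(\eta^{-2}(\sqrt n\,K+nr))$ if $C=A$.
\end{Lemma}

\begin{proof}
Put $Q_\nu=C^TC+\nu I$. We maintain $G_\nu\succeq\nu I$ with $\frac12Q_\nu\preceq G_\nu\preceq\frac32Q_\nu$. Start with $G_\nu=\nu I$, where $\nu$ is the least power of two with $\nu\ge\max(2,F)$. Run Algorithm~\ref{alg:quad} with $B=\nu G_\nu^{-1}$ and $s=3\Lambda/(\eta^2\nu)$, so that $\mu_i=3\Lambda\eta^{-2}a_i^TG_\nu^{-1}a_i$. Set $G_{\nu/2}=\frac\nu2I+\sum a_ia_i^T/\mu_i$, where the sum is over the sample.

Each summand is at most $\eta^2G_\nu/(3\Lambda)\preceq\eta^2Q_{\nu/2}/\Lambda$. By Lemma~\ref{lem:bern}, $G_{\nu/2}$ is within a factor $1\pm\eta$ of $Q_{\nu/2}$. Continue down to $G=G_1$. In each round $\Phi\le2\nu r$, so Lemma~\ref{lem:quad} gives the cost.
\end{proof}

The next lemma splits a long list into short lists that resemble it.

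\begin{Lemma}\label{lem:split}
Let $M$ be a list with $p=O(\Lambda^2K)$ columns, and put $F'=\|M\|_F^2+r$. With high probability we can find $h=O(1+p/r)$ lists $C_1,\dots,C_h$, each with $\tO(r)$ columns and $\|C_g\|_F^2\le2F'$, such that
\[
\frac1h\sum_gC_gC_g^T=MM^T,\qquad\tfrac12(MM^T+I)\preceq C_gC_g^T+I\preceq2(MM^T+I).
\]
Finding $C_1$ takes $\tO(\sqrt rF'+r\sqrt{pF'})$ expected queries. Finding all the lists takes $\tO(pF'/\sqrt r+p\sqrt{rF'})$.
\end{Lemma}

\begin{proof}
Let $\eta=1/\Lambda$, $\beta=\eta^2/(2\Lambda)$ and $d_0=\lceil2r/(\beta\eta)\rceil$. We first describe one split of $M$ into $M_+$ and $M_-$. If $p\le d_0$, take $M_\pm=M$. Otherwise cut $M$ into groups of between $d_0$ and $2d_0$ columns. In a group $C$ with columns $c_j$, the numbers
\[
\theta_j=c_j^T(CC^T+I)^{-1}c_j=1-[(C^TC+I)^{-1}]_{jj}
\]
sum to at most $r$. Estimate them within $\beta/4$ by Lemma~\ref{lem:gram}, and mark the columns whose estimate exceeds $3\beta/4$. At most $2r/\beta\le\eta d_0$ columns of a group are marked. An unmarked column has $\theta_j\le\beta$, so $c_jc_j^T\preceq\beta(MM^T+I)$.

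Put each marked column in both $M_+$ and $M_-$. Multiply each unmarked column by $\sqrt2$ and put it in a random one of them. Then $M_+M_+^T+M_-M_-^T=2MM^T$. By Lemma~\ref{lem:bern}, $M_\pm M_\pm^T+I$ is within a factor $1\pm\eta$ of $MM^T+I$. By Hoeffding's inequality, $M_\pm$ has at most $(\frac12+\eta)p$ columns. A group of squared norm $F_g$ costs $\tO(\sqrt rF_g+r^{3/2}\sqrt{F_g})$. By Cauchy--Schwarz, the split costs $\tO(\sqrt rF'+r\sqrt{pF'})$.

Split recursively until there are $h$ lists, where $h\ge1$ is the least power of two with $h\ge2p/d_0$. The depth is $O(\log2K)$, so the accumulated factors lie in $[\frac12,2]$ when $c_0$ is large. Taking traces on the column space of $A$ bounds all squared norms by $2F'$. Level $k$ has $2^k$ lists with at most $\max(d_0,2p/2^k)$ columns each. Summing along one path, or over the whole tree, gives the two costs.
\end{proof}

\subsection{The leverage score algorithm}
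Algorithm~\ref{alg:select} reduces a general matrix to one with $\tO(r)$ columns. It starts from only about $\sqrt{rK}$ random columns, which need not span the column space. Steps 3 and 4 recover what this sample misses. Below, $c_1$ is a large constant.

\begin{algorithm}[H]
\caption{Selecting a short spanning list.}\label{alg:select}
\begin{algorithmic}[1]
\REQUIRE $A$, $r$, $K$. Put $\lambda=\sqrt{K/r}$.
\ENSURE A list of $A^T$ with $\tO(r)$ columns.
\STATE Draw two independent Poisson samples of columns with intensities $4\Lambda\|A_{:,j}\|^2/\lambda$. Rescale each column to squared norm $1/(4\Lambda)$, obtaining $M_0$ and $M_1$. Split $M=[M_0,M_1]$ into $C_1,\dots,C_h$ by Lemma~\ref{lem:split}.
\STATE Collect a Poisson sample of rows with intensities $c_1\Lambda\|A_{i,:}\|^2/\lambda$.
\STATE For each $g$, apply Lemma~\ref{lem:gram} with $\eta=1/2$ to $[C_1,C_g]$, obtaining $G_g$. Collect the rows returned by Algorithm~\ref{alg:quad} on $[C_1,C_g]$ with $B=G_g^{-1}$ and $s=c_1\Lambda\lambda/h$.
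\STATE For each $t=1,2,4,\ldots\le\lambda$, draw rows with intensities $c_1\Lambda\|A_{i,:}\|^2/t$. Draw $t$ positions $j$ from each such row. Collect the row if some position has $A_{ij}^2/\|A_{:,j}\|^2\ge\|A_{i,:}\|^2/(32t\lambda)$.
\STATE Rescale every collected row of $A$ to squared norm $6\lambda$. These rows form a list $R$ of $A^T$. Apply Lemma~\ref{lem:split} to $R$ and return the first list.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} then sums a Neumann series with unbiased terms. The accuracy $\epsilon$ enters only through Lemma~\ref{lem:linear}, which is why the factor $1/\epsilon^2$ is not multiplied by a power of $r$.

\begin{algorithm}[H]
\caption{A leverage score to relative error.}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $A$, $r$, $K$, $i$, $\epsilon$. Put $S=10^4/\epsilon^2$ and $k_0=\lceil6\ln(2/\epsilon)\rceil$.
\ENSURE The estimate $\tilde\ell_i$.
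\STATE If $n\le r$, let $C=A$. Otherwise let $C$ be the output of Algorithm~\ref{alg:select} on $A^T$.
\STATE Find $G$ for $C$ by Lemma~\ref{lem:gram} with $\eta=1/2$. Put $W=(2G)^{-1/2}$, write $b_l=Wa_l$ for the rows $a_l^T$ of $C$, and set $u_0=b_i$.
\STATE For $k<k_0$, draw a Poisson sample with intensities $\mu_l=10\|b_l\|^2+S\langle b_l,u_k\rangle^2/\|u_k\|^2$, using Lemmas~\ref{lem:linear} and~\ref{lem:quad}. Set $u_{k+1}=u_k-\sum b_l\langle b_l,u_k\rangle/\mu_l$, where the sum is over the sample.
\STATE Return $\tilde\ell_i=\sum_{k<k_0}\langle b_i,u_k\rangle$.
\end{algorithmic}
\end{algorithm}

\section{Algorithm analysis}\label{sec:analysis}
The ridge leverage scores of a list $C$ are
\begin{equation}\label{eq:ridge}
\tau_i(C)=a_i^T(C^TC+I)^{-1}a_i=\min_{y\in\R^m}\ \|y\|^2+\|C^T(e_i-y)\|^2 .
\end{equation}
They sum to at most $r$. Since $\sigma_{\min}(A)\ge1$ and $A_{ij}=\langle U_AU_A^Te_i,A_{:,j}\rangle$, we have
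\begin{equation}\label{eq:basic}
\tau_i(A)\ge\ell_i/2,\qquad A_{ij}^2/\|A_{:,j}\|^2\le\ell_i\le\|A_{i,:}\|^2 .
\end{equation}

\begin{Lemma}\label{lem:compare}
Let $y$ be the minimizer in \eqref{eq:ridge}, and suppose that $DD^T\preceq c(CC^T+I)$. Then
\[
\|y\|^2+\|D^T(e_i-y)\|^2\le(3+2c)\,\tau_i([C,D]).
\]
\end{Lemma}

\begin{proof}
Let $\tau=\tau_i([C,D])$, with minimizer $y'$. Then $\|y\|^2\le\tau_i(C)\le\tau$. The objective for $C$ at $y'$ is at most $\tau$, and it equals $\tau_i(C)+(y'-y)^T(CC^T+I)(y'-y)$. Hence $\|D^T(y'-y)\|^2\le c\tau$. Combine this with $\|D^T(e_i-y')\|^2\le\tau$.
\end{proof}

Call the entry $A_{ij}$ \emph{large} if $A_{ij}^2\ge\ell_i\|A_{:,j}\|^2/(16\lambda)$. Call row $i$ \emph{peaked} if the squares of its large entries sum to at least $\ell_i/32$.

\begin{Lemma}\label{lem:dich}
With high probability, the rows that are not peaked and have $\tau_i(M)<\ell_i/(144\lambda)$ have total leverage at most $1/4$.
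\end{Lemma}

\begin{proof}
Lemma~\ref{lem:bern} with $Q=AA^T/\lambda+I$ and $\eta=1/2$ gives $M_1M_1^T\preceq3(M_0M_0^T+I)$ with high probability. Fix $M_0$ and a row $i$ that is not peaked. Let $y$ be the minimizer in \eqref{eq:ridge} for $M_0$. If $\|y\|^2\ge\ell_i/(16\lambda)$, then $\tau_i(M)\ge\ell_i/(16\lambda)$.

Otherwise put $z=A^T(e_i-y)$. By \eqref{eq:ridge} and \eqref{eq:basic}, $\|z\|^2\ge\ell_i/4$. Moreover $|z_j-A_{ij}|\le\frac14\sqrt{\ell_i/\lambda}\,\|A_{:,j}\|$. So if $z_j^2\ge\ell_i\|A_{:,j}\|^2/(4\lambda)$, then $|A_{ij}|\ge|z_j|/2$ and the entry is large. Such columns contribute at most $\ell_i/8$ to $\|z\|^2$.

The other columns therefore contribute to $\|M_1^T(e_i-y)\|^2$ a Poisson sum with mean at least $\ell_i/(8\lambda)$ and terms at most $\ell_i/(16\lambda\Lambda)$. By the Chernoff bound, this sum is at least $\ell_i/(16\lambda)$ except with probability $e^{-\Lambda/4}$. Lemma~\ref{lem:compare} then gives $\tau_i(M)\ge\ell_i/(144\lambda)$. The rows for which the Chernoff bound fails have expected total leverage at most $re^{-\Lambda/4}$, and Markov's inequality finishes the proof.
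\end{proof}

\begin{Theorem}\label{thm:select}
With high probability, Algorithm~\ref{alg:select} returns a list $C$ with $\tO(r)$ columns that has the same column space as $A^T$ and satisfies $\sigma_{\min}(C)\ge1$ and $\|C\|_F^2=\tO(K)$. It makes $\tO(\sqrt r\,K+r^{5/4}K^{3/4})$ expected queries.
\end{Theorem}

\begin{proof}
Condition on $M$, the $C_g$ and the $G_g$. The collected rows form a Poisson sample with some intensities $\mu_i\ge\|A_{i,:}\|^2/\lambda$. We show that $\mu_i\ge16\Lambda\ell_i$ outside the exceptional set of Lemma~\ref{lem:dich}. Step 2 gives this when $\ell_i\le\|A_{i,:}\|^2/\lambda$, so assume that $\ell_i$ is larger.

Suppose that row $i$ is peaked. By \eqref{eq:basic}, step 4 uses a value $t$ with $t\le\|A_{i,:}\|^2/\ell_i<2t$. The row is then drawn with intensity at least $c_1\Lambda\ell_i$. Every large entry passes the test, and each of the $t$ draws is large with probability at least $1/(64t)$. So the row is collected with constant probability.

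Suppose that row $i$ is not peaked. We have $C_gC_g^T\preceq4(C_1C_1^T+I)$. Let $y$ be the minimizer for $C_1$. Lemmas~\ref{lem:compare} and~\ref{lem:dich} give
\[
\frac{\ell_i}{144\lambda}\le\tau_i(M)\le\|y\|^2+\frac1h\sum_g\|C_g^T(e_i-y)\|^2\le\frac{11}h\sum_g\tau_i([C_1,C_g]).
\]
Hence step 3 supplies the required intensity.

The exceptional rows contribute at most $\frac14A^TA$ to $A^TA$, because $A_{i,:}^TA_{i,:}\preceq\ell_iA^TA$. Apply Lemma~\ref{lem:bern} to the other rows, with $Q=A^TA$ and $\eta=1/4$. It gives $\sum A_{i,:}^TA_{i,:}/\mu_i\succeq\frac12A^TA$, where the sum is over the sample. The algorithm does not know $\mu_i$, but $1/\mu_i\le\lambda/\|A_{i,:}\|^2$, so $RR^T\succeq3A^TA$. By Lemma~\ref{lem:split}, $CC^T\succeq I$ on the column space of $A^T$.

It remains to count. Note that $K/\lambda=r\lambda=\sqrt{rK}$. Steps 2 and 3 collect $O(\Lambda\sqrt{rK})$ rows. By \eqref{eq:basic}, a row collected in step 4 has $\|A_{i,:}\|^2/t\le32\lambda\ell_i$, so each $t$ contributes $O(\Lambda r\lambda)$ rows. Thus $R$ has $O(\Lambda^2\sqrt{rK})$ columns, and $\|R\|_F^2=\tO(K)$.

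Lemma~\ref{lem:split} is used in step 1 with $p,F'=\tO(\sqrt{rK})$. It is used in step 5, for one list, with $p=\tO(\sqrt{rK})$ and $F'=\tO(K)$. Both uses cost $\tO(\sqrt r\,K+r^{5/4}K^{3/4})$. Since $h=\tO(\lambda)$, step 3 costs $\tO\big(\lambda(\sqrt r\,K/\lambda+r^{3/2}\sqrt{K/\lambda})\big)$, which is the same. Steps 2 and 4 cost $\tO(K)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The list $C$ in Algorithm~\ref{alg:main} has the same leverage scores as $A$. We work on its row space, which $G$ preserves. There $C^TC\succeq I$, so $C^TC\preceq2G\preceq6C^TC$. Hence $T=\sum_lb_lb_l^T$ satisfies $I/6\preceq T\preceq I$, and
\[
\ell_i=b_i^TT^{-1}b_i=\sum_{k\ge0}b_i^T(I-T)^kb_i\ge\|b_i\|^2 .
\]

Write $u_{k+1}=(I-T)u_k+\xi_k$. Given the past, $\xi_k$ has mean zero and covariance $\sum_lb_lb_l^T\langle b_l,u_k\rangle^2/\mu_l$. The first term of $\mu_l$ bounds the trace of this matrix by $\|u_k\|^2/10$. The second bounds its norm by $\|u_k\|^2/S$. As $\frac{25}{36}+\frac1{10}<\frac45$, we get $\E\|u_k\|^2\le(4/5)^k\|b_i\|^2$.

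The mean of $\tilde\ell_i$ is the truncated series, which is within $(5/6)^{k_0}\ell_i\le\epsilon\ell_i/2$ of $\ell_i$. Furthermore $\tilde\ell_i-\E\tilde\ell_i=\sum_k\langle T_kb_i,\xi_k\rangle$, where $T_k$ is a partial sum of $\sum_j(I-T)^j$ and $\|T_k\|\le6$. The terms are martingale differences, so
\[
\operatorname{Var}\tilde\ell_i\le36\cdot5\,\|b_i\|^4/S\le0.018\,\epsilon^2\ell_i^2 .
\]
By Chebyshev's inequality, the error exceeds $\epsilon\ell_i$ with probability at most $0.072$.

Lemma~\ref{lem:linear} is applied with $x=\sqrt S\,Wu_k/\|u_k\|$. Here $\|x\|^2$ and $\|Cx\|^2$ are at most $S$, so the cost is $\tO(K/\epsilon^2)$. Lemma~\ref{lem:quad} is applied with $B=G^{-1}$, $s=5$ and $\Phi\le2r$. Together with Lemma~\ref{lem:gram} it costs $\tO(\sqrt r\,K+r^{3/2}\sqrt K)$, or $\tO(\sqrt r\,K+r^2)$ if $C=A$. Since $r^{3/2}\sqrt K\le r^{5/4}K^{3/4}$, Theorem~\ref{thm:select} gives the query bounds.

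Over all calls of Algorithm~\ref{alg:quad}, the products $sF$ sum to $\tO(K)$. There are $\tO(\lambda)$ matrix factorizations, each of order $\tO(r)$. Remark~\ref{rem:time} now gives the time bound. Finally, stop any run that exceeds a large constant times its expected cost, and take the median of $O(\log\frac2\delta)$ runs.
\end{proof}

\section{Lower bounds}\label{sec:lower}
It suffices to construct matrices of full column rank, with at most $r$ columns, for which $\sigma_{\min}\ge\sigma$ and $\|A\|_F^2\le K\sigma^2/2$ for a known $\sigma$. A direct sum with $\sigma I$ then brings the rank up to $r$. Notation in this section is independent of Sections~\ref{sec:alg} and~\ref{sec:analysis}.

\begin{Lemma}\label{lem:eps}
In Theorem~\ref{thm:lower}, $\Omega(K/\epsilon^2)$ queries are necessary.
\end{Lemma}

\begin{proof}
Let $\pi=2/K$, and let $\pi'$ be $\pi$ or $(1+18\epsilon)\pi$. The first row is $\sqrt\pi(1,-1)$. Each of $m_0$ further rows is independently $(1,-1)/\sqrt{m_0}$ with probability $\pi'$, and $(1,1)/\sqrt{m_0}$ otherwise. As $m_0\to\infty$, we may take $\sigma^2=3\pi$, and $\ell_1\to\pi/(\pi+\pi')$. The two limits differ by at least $3\epsilon$. All magnitudes are fixed, so norms and samples carry no information. Each row read contributes $O(\pi\epsilon^2)$ to the Kullback--Leibler divergence between the two cases, and Pinsker's inequality finishes the proof.
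\end{proof}

\subsection{The hard matrices}
For a large constant $c$, put
\[
L=\lceil c\ln K\rceil,\qquad\gamma=L^{-8},\qquad\nu=L^{-4}.
\]
If $r<2L^{106}$, Lemma~\ref{lem:eps} already implies Theorem~\ref{thm:lower}. Otherwise let $d\ge L^{100}$ be the largest power of two with $d\le r/L^6$. Put $N=4d$ and $\rho=L^6d/K\le1/10$. Below, $o(1)$ refers to $L\to\infty$, and \emph{likely} means with probability $1-o(1)$.

The score $\ell_1$ will depend on a sign that is passed along a chain of hidden vectors. About $d$ informative rows are needed to follow the chain. Only a fraction $\rho$ of the rows is informative, and about $\sqrt d$ entries are needed to recognize one.

Let $H$ be the symmetric orthogonal Hadamard matrix of order $d$, and let $S^\pm=\{(v,\pm Hv)\}\subset\R^{2d}$. The columns form blocks $0,\dots,L$ of size $2d$. Draw a uniform sign $\theta$ and a standard Gaussian vector $x=(x_0,\dots,x_L)$ in $\mathcal X=(S^-)^{L+1}$. Likely,
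\begin{equation}\label{eq:typ}
\big|\|x_l\|-\sqrt d\big|\le L\ \text{ for all } l,\qquad\|x\|_\infty\le L .
\end{equation}
Identify the blocks $l-1$ and $l$ with $\R^N$. Put $w_l=(x_{l-1},x_l)$, $u_l=w_l/\|w_l\|$, $\omega_j=\sum_lu_{l,j}^2$ and $\rho'=\rho N/(N-1)$. The matrix has the following rows.
\begin{itemize}
\item The first row is $\sqrt{\rho/(dL^3)}\,(z_0,0,\dots,0,z_L)$. Here $z_0=x_0+10g$ and $z_L=\theta x_L+10g'$, with $g,g'$ independent standard Gaussian vectors in $S^-$. This row is given to the algorithm.
\item For each $l\in[L]$ there is a \emph{class} of $m_0$ independent rows supported on blocks $l-1$ and $l$. With probability $\rho$ a row is \emph{informative}, that is, uniform on the sphere of radius $\sqrt N$ in $u_l^\perp\subset\R^N$. Otherwise it is \emph{plain}, that is, uniform on the sphere of radius $\sqrt N$ in $S^+\oplus S^+$.
\item For each column $j$ there are $m_0$ independent \emph{balancing} rows. Each equals $e_j$ with probability $\rho'(\nu+\omega_j)$ and is zero otherwise.
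\end{itemize}
All rows but the first are multiplied by $m_0^{-1/2}$, a factor that we omit when speaking of their entries. As $m_0\to\infty$, their Gram matrix tends to
\[
\Sigma=2(1-\rho)\sum_l\Pi_l^++\rho'(\mathcal L+\nu I+\diag\omega),\qquad\mathcal L=\sum_l(I_l-u_lu_l^T).
\]
Here $I_l$ projects onto blocks $l-1$ and $l$, and $\Pi_l^+$ projects onto $S^+\oplus S^+$ in those blocks. The diagonal of $\Sigma$ does not depend on $x$.

To hide the exact column norms, overwrite one random balancing row of each column $j$ by a multiple of $e_j$. Choose the multiple so that the column, without its first entry, has squared norm $\Sigma_{jj}+m_0^{-1/3}$. With probability tending to one as $m_0\to\infty$, this is possible and the algorithm never meets these rows. The limit $\Sigma$ is unchanged.

\begin{Lemma}\label{lem:gap}
Likely, the matrix is admissible with $\sigma^2=\rho\nu/2$. Moreover, likely $\ell_1=4/5+o(1)$ if $\theta=1$, and $\ell_1=o(1)$ if $\theta=-1$.
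\end{Lemma}

\begin{proof}
We have $\Sigma\succeq\rho\nu I$ and $\|A\|_F^2=O(Ld)$, so $\|A\|_F^2/\sigma^2=O(K/L)$. By \eqref{eq:typ}, $\omega_j\le2L^2/d=o(\nu)$. Deleting $\diag\omega$ therefore changes $\Sigma$ by a factor $1+o(1)$, and it makes $\mathcal X$ invariant.

On vectors $(c_lx_l)_l$, the quadratic form of $\mathcal L$ is $\sum_l(c_l-c_{l-1})^2\|x_{l-1}\|^2\|x_l\|^2/\|w_l\|^2$. On their orthogonal complement, which is invariant, $\mathcal L\succeq I$. So $\mathcal L$ has kernel $\R x$ and, like the Laplacian of a path, spectral gap $\Omega(L^{-2})$.

The vector $z=(z_0,0,\dots,0,z_L)$ likely has $\|z\|^2=O(d)$ and $\langle z,x\rangle=(1+\theta+o(1))d$. Hence $\ell_1=q/(1+q)$, where
\[
q=\frac{1+o(1)}{dL^3}\Big(\frac{\langle z,x\rangle^2}{\nu\|x\|^2}+O(dL^2)\Big)=(1+\theta)^2+o(1).\qedhere
\]
\end{proof}

We now reduce all queries to entry queries, which we call \emph{reads}. Every norm is known, or is found by one read. To sample from a row of a class, pick one of its $N$ positions uniformly and accept the entry $y$ with probability $\min(1,y^2/L^2)$. To sample from a column, choose the first row with its known probability. Otherwise apply the same rejection to a uniform row among the at most $3m_0$ rows that can be nonzero in that column. Entries above $L$ have probability and relative squared mass $e^{-\Omega(L^2)}$, and $\Sigma_{jj}\ge1/2$. So, up to error $e^{-\Omega(L^2)}$, a query is simulated by $O(L^4)$ reads. It remains to show that
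\[
R=\gamma^3\max\{d^2,\ d^{3/2}/\rho\}=(r^2+\sqrt r\,K)/L^{O(1)}
\]
reads do not determine $\theta$. Note that $R\le K^2$.

Replacing the balancing probability by $\rho'\nu$ changes the transcript by a divergence of $O(R\rho\max_j\omega_j^2/\nu)=O(\gamma^3L^8)=o(1)$. We may therefore ignore the balancing rows.

Put $t_0=\lceil\gamma d\rceil$ if $R=\gamma^3d^2$, and $t_0=\lceil\gamma\sqrt d\rceil$ otherwise. Once $t_0$ entries of a row have been read, we \emph{open} it, that is, we reveal all of it at no cost. This only helps the algorithm. A row that has been read but not opened is \emph{partial}.

\subsection{What the algorithm sees}
For an informative row $s$, let $t_s\le t_0$ be the number of entries read. Let $P_s$ project onto their positions, and let $y_s\in\R^N$ hold their values, with zeros elsewhere. Put $\delta_s=L^5t_s/d=o(1)$. For a unit vector $u$, write $\alpha=\|P_su\|^2$ and $\zeta=\langle y_s,u\rangle$. If $u_l=u$, these values have density
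\begin{equation}\label{eq:dens}
c_{t_s}(1-\alpha)^{-1/2}\Big(1-\frac{\|y_s\|^2}N-\frac{\zeta^2}{N(1-\alpha)}\Big)_+^{(N-t_s-3)/2},\qquad c_t=(2\pi)^{-t/2}e^{O(t^2/N)}.
\end{equation}
This is the usual formula for a marginal of the uniform law on a sphere. The adaptive choice of positions does not affect likelihoods.

\begin{Lemma}\label{lem:regular}
Likely, the following statements about the informative rows hold.
\begin{enumerate}
\item[(a)] $\|y_s\|_\infty\le L$ and $|\langle y_s,x\rangle|\le L^2\sqrt{t_s}$.
\item[(b)] $\sum_st_s\le\gamma dt_0$. In particular, at most $\gamma d$ informative rows are opened.
\item[(c)] In each class, the sums $\sum_s(y_sy_s^T-P_s)$ and $\sum_s\delta_s(y_sy_s^T+P_s)$ over the partial rows have norm $o(d)$.
\item[(d)] Let the rows of $Y$ be the projections onto $\mathcal X$ of the opened informative rows. Then $\|I-YY^T/(2d)\|=o(1)$.
\end{enumerate}
\end{Lemma}

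\begin{proof}
Condition on $x$ satisfying \eqref{eq:typ}, on the first row, and on the algorithm's coins. Number the informative rows of each class in the order in which they are first read. In this order they are independent and identically distributed.

(a) Given $t$ entries of an informative row, the rest is uniform on a sphere of radius at most $\sqrt N$ in an affine space of dimension $N-1-t\ge N/2$. The next entry, at position $j$, equals $-u_j\zeta/(1-\alpha)+\xi$. The innovation $\xi$ is conditionally symmetric, satisfies $\E e^{v\xi}\le e^{v^2}$ for all $v$, and has variance
\[
\Big(1-\frac{u_j^2}{1-\alpha}\Big)\frac{N-\|y_s\|^2-\zeta^2/(1-\alpha)}{N-1-t}.
\]
Thus $\langle y_s,x\rangle/(1-\alpha)$ is a martingale with increments $x_j\xi/(1-\alpha-u_j^2)$. Here $\alpha\le L^2t/d=o(1)$. The sub-Gaussian tail bound gives (a) at all times, with failure probability $e^{-\Omega(L^2)}$.

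Write $y_s=\xi_s+m_s$, where $\xi_s$ holds the innovations. By (a), $\|m_s\|\le2L^3t_s/d\le\delta_s$, and each innovation has conditional variance $1+O(\delta_s)$.

(b) This is immediate if $R=\gamma^3d^2$, so let $t_0=\lceil\gamma\sqrt d\rceil$. Let $f_1$ and $f_0$ be the informative and plain densities of the values read so far in a row. We claim that likely $f_1\le2f_0$ for every informative row at all times.

By (a) and \eqref{eq:dens}, $f_1$ is $1+o(1)$ times the standard Gaussian density, because $\|y_s\|^4/N=o(1)$. In the same way, $f_0$ is $1+o(1)$ times the Gaussian density with covariance $I+E$. Here $E$ is the submatrix of $2\Pi_l^+-I_l$ on the positions read. It has zero diagonal and entries of size at most $d^{-1/2}$. So $\|E\|_F=O(\gamma)$, and
\[
\log(f_0/f_1)=\tfrac12y_s^TEy_s+O(\|Ey_s\|^2)+o(1).
\]
We may replace $y_s$ by $\xi_s$ here, since $\|y_s\|\|m_s\|=o(1)$. Each coordinate of $(2\Pi_l^+-I_l)\xi_s$ is a martingale, and it stays below $L\sqrt{t_0/d}$ in absolute value except with probability $e^{-\Omega(L^2)}$. Then $\|E\xi_s\|^2=O(L^2\gamma^2)$. An increment of $\xi_s^TE\xi_s$ is $2\xi$ times one of these coordinates, so a second tail bound gives $|\xi_s^TE\xi_s|=O(L^2\gamma)$. This proves the claim.

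Given all values read so far, a row with $f_1\le2f_0$ is informative with probability $\rho f_1/(\rho f_1+(1-\rho)f_0)\le3\rho$. Hence the expected number of reads in informative rows with $f_1\le2f_0$ is at most $3\rho R\le3\gamma^2dt_0$. Markov's inequality gives (b).

(c) Fix a class. We first show that likely, for all $t\le t_0$ and all sets of $k$ informative rows,
\begin{equation}\label{eq:rip}
\Big\|\sum_s\xi_s^{(t)}\xi_s^{(t)T}\Big\|=O(t+kL),
\end{equation}
where $\xi_s^{(t)}$ keeps the first $t$ innovations. Fix the set and a unit vector $v\in\R^k$, and put $X=\sum_sv_s\xi_s^{(t)}$. Let $V_j$ be the sum of $v_s^2$ over the rows whose first $t$ reads include $j$. Then $V_j\le1$ and $\sum_jV_j\le t$. For each fixed $g$, the supermartingale inequality gives $\E\exp(\langle g,X\rangle-\sum_jg_j^2V_j)\le1$. Integrating over a standard Gaussian $g$ gives
\[
\E\prod_j(1+2V_j)^{-1/2}\exp\frac{X_j^2}{2(1+2V_j)}\le1,\qquad\text{so}\qquad\E e^{\|X\|^2/6}\le e^t.
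\]
A union bound over a net of $5^k$ vectors, at most $R^k$ sets, and all $t$ and $k$ proves \eqref{eq:rip}. The same bound holds for the $y_s$, since $\|m_s\|\le1$.

By (b), at most $2\gamma d^2/t$ rows have $t/2<t_s\le t$. By \eqref{eq:rip}, they contribute $O(L^5t/d)(t+L\gamma d^2/t)=O(L^6\gamma d)$ to the second sum in (c). The total over dyadic $t$ is $O(L^7\gamma d)=o(d)$.

For the first sum, let the diagonal matrix $D_s$ hold the conditional variances of the innovations of row $s$. The sum $\sum_s(\xi_s\xi_s^T-D_s)$ over all informative rows is a matrix martingale. Truncate the innovations at $2L$. This likely changes none of them, and it changes the variances by $e^{-\Omega(L^2)}$. The increments then have norm at most $b=O(L^2\sqrt d)$.

A read at position $j$ of row $s$ has conditional square at most $O(1)\big(\xi_s\xi_s^T+(1+\|\xi_s\|^2)e_je_j^T\big)$, with $\xi_s$ taken just before the read. At most $\gamma d^2/t$ rows receive a $t$-th read, and each row is read at $j$ at most once. So by \eqref{eq:rip} the predictable variation is at most
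\[
v=O\Big(\sum_{t\le t_0}(t+L\gamma d^2/t)+L^2\gamma d^2\Big)=O(L^2\gamma d^2).
\]
The matrix Freedman inequality \cite{TroppF} bounds the probability that the variation is at most $v$ and the norm is at least $a$ by $2N\exp(-a^2/(2v+2ab/3))$. So the norm is likely at most $d/L$.

Since $m_sm_s^T\preceq\delta_s^2P_s$, the difference between $\xi_s\xi_s^T-D_s$ and $y_sy_s^T-P_s$ lies between $\pm O(\delta_s)(y_sy_s^T+P_s)$. These errors sum to $o(d)$. Removing the opened rows changes the sum by $O(t_0+L\gamma d)=o(d)$, by \eqref{eq:rip}.

(d) Write each informative row as $\sqrt N g_s/\|g_s\|$, with $g_s$ standard Gaussian in $u_l^\perp$. Likely $\|g_s\|=(1+o(1))\sqrt N$ for the first $R$ rows of every class. The projection $g_s'$ of $g_s$ onto $\mathcal X$ is standard Gaussian on a subspace of dimension $2d-1$. For a fixed set of rows and a unit vector $v$, the Gaussian vector $\sum_sv_sg_s'$ has covariance at most $I$, with trace $2d-1$. Its squared norm is $2d+O(d/L)$ except with probability $e^{-\Omega(d/L^2)}$. A union bound over all sets of at most $\gamma d$ rows, and over a $\frac14$-net for each, has only $e^{O(\gamma dL)}$ terms.
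\end{proof}

\subsection{The sign remains hidden}
When the algorithm has finished, tell it also which of the rows it read were informative. Fix data for which $\|y_s\|_\infty\le L$, parts (b)--(d) of Lemma~\ref{lem:regular} hold, and $\|z_0\|,\|z_L\|=O(\sqrt d)$.

An opened informative row $a$ of class $l$ has likelihood proportional to $\delta_0(\langle a,u_l\rangle)=\|w_l\|\,\delta_0(\langle a,x\rangle)$, where $\delta_0$ is the Dirac mass. Let $p_l$ be the number of these rows. By the coarea formula, the posterior density of $(\theta,x)$ with respect to Lebesgue measure on $V=\ker Y\cap\mathcal X$ is proportional to
\begin{equation}\label{eq:post}
\exp\big(-\|x\|^2/2+\Psi(x)+\langle h_\theta,x\rangle\big),\qquad h_\theta=(z_0,0,\dots,0,\theta z_L)/100,
\end{equation}
where
\[
\Psi(x)=-\frac{\|x_0\|^2+\|x_L\|^2}{200}+\sum_l\Big(p_l\log\frac{\|w_l\|}{\sqrt d}+\sum_s\psi_s(u_l)\Big).
\]
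The inner sum is over the partial informative rows of class $l$. The function $\psi_s$ is the logarithm of \eqref{eq:dens}, minus its value at $\alpha=\zeta=0$.

For $k=1,2$, let $\mathcal N_k$ be the set of $x$ such that $|\|x_l\|-\sqrt d|\le kL$ for all $l$, $\|x\|_\infty\le kL$, and $|\langle y_s,x\rangle|\le kL^2\sqrt{t_s}$ for all partial informative rows. The $L$-neighbourhood of $\mathcal N_1$ lies in $\mathcal N_2$.

\begin{Lemma}\label{lem:smooth}
There is a smooth even function $\tilde\Psi$ on $\mathcal X$ that equals $\Psi$ on $\mathcal N_2$ and whose Hessian is everywhere block tridiagonal, of norm at most $1/48$.
\end{Lemma}

\begin{proof}
On $\mathcal N_2$ we have $\alpha+\zeta^2\le\delta_s$. Write $\psi_s=\frac12(\alpha-\zeta^2)+\phi_s(\alpha,\zeta^2)$. Since $(N-t_s-3)/(N-\|y_s\|^2)=1+O(\delta_s)$, on the region $\alpha+\zeta^2\le2\delta_s$ the function $\phi_s$ is $O(\delta_s^2)$, its first derivatives are $O(\delta_s)$, and its second derivatives are $O(1)$. Multiply $\phi_s$ by a smooth cutoff in $(\alpha+\zeta^2)/\delta_s$ that is one up to $1$ and zero beyond $2$. The three bounds are preserved.

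By the chain rule, the Hessian of this product in $u\in\R^N$ lies between $\pm O(\delta_s)(P_s+y_sy_s^T)$. The Hessian of $\frac12(\alpha-\zeta^2)$ is $P_s-y_sy_s^T$. By Lemma~\ref{lem:regular}(c), the modified sum $\sum_s\psi_s(u)$ has Hessian $o(d)$ everywhere. It is even and vanishes at $0$, so its value and gradient are $o(d)$ on the unit ball.

Substitute $u=w_l/\|w_l\|$ and add $p_l\log(\|w_l\|/\sqrt d)$, where $p_l=o(d)$. Multiply by a smooth cutoff in $\|w_l\|/\sqrt d$ that is one on $[1,2]$ and zero outside $[\frac12,4]$. The resulting function of $w_l$ has Hessian $o(1)$. Each block occurs in at most two such functions, and the first term of $\Psi$ contributes $1/100$.
\end{proof}

For $h\in\mathcal X$, let $\mu_h$ be the probability measure on $V$ with density $\exp(-\|x\|^2/2+\tilde\Psi(x)+\langle h,x\rangle)/Z(h)$. It is $\frac12$-strongly log-concave. Also $Z(-h)=Z(h)$, and $\mu_{-h}$ is the reflection of $\mu_h$.

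\begin{Lemma}\label{lem:decay}
Suppose that $h$ and $h'$ differ only in block $e\in\{0,L\}$. Then $\mu_h$ and $\mu_{h'}$ have a coupling in which $\|x_l-x_l'\|\le12\cdot2^{-|l-e|}\|h-h'\|$ for all $l$, almost surely.
\end{Lemma}

\begin{proof}
Let $D$ multiply block $l$ by $2^{|l-e|}$. If $X$ has block bandwidth $k$, then $\|DXD^{-1}\|\le2^{k+1}\|X\|$, as one sees by treating each block diagonal separately. With $E=I-YY^T/(2d)$, the projector of $\mathcal X$ onto $V$ is
\[
\Pi=I-\frac1{2d}\sum_{k\ge0}Y^TE^kY .
\]
The matrix $E$ couples only equal or adjacent classes, so the $k$-th term has bandwidth $k+1$. By Lemma~\ref{lem:regular}(d), $\|D\Pi D^{-1}\|\le5+o(1)\le6$.

Run the Langevin diffusions of $\mu_h$ and $\mu_{h'}$ on $V$ from the same point and with the same Brownian motion. Their difference satisfies $\dot\Delta=-\Delta+\Pi\mathcal H\Delta+\Pi(h-h')$, where $\mathcal H$ is an average of Hessians of $\tilde\Psi$. Since $\|D\mathcal HD^{-1}\|\le1/12$,
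\[
\tfrac{\mathrm d}{\mathrm dt}\|D\Delta\|\le-\tfrac12\|D\Delta\|+6\|h-h'\| .
\]
So $\|D\Delta\|\le12\|h-h'\|$ at all times. Each diffusion converges in law to its strongly log-concave stationary measure. A subsequential limit of the joint laws is the required coupling.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\theta$ be the true sign. We show that its posterior probability is likely at most $\frac12+o(1)$.

\emph{The two normalizing constants agree.} Let $h^\pm(t)=(\pm z_0,0,\dots,0,t\theta z_L)/100$. At $t=0$ the two values of $Z$ are equal. The derivative of $\log Z(h^\pm(t))$ is the mean of $\langle\theta z_L,x_L\rangle/100$ under $\mu_{h^\pm(t)}$. By Lemma~\ref{lem:decay}, the two derivatives differ by $O(d\,2^{-L})=o(1)$. Since $h^+(1)=h_\theta$ and $h^-(1)=-h_{-\theta}$, we get $Z(h_\theta)=(1+o(1))Z(h_{-\theta})$.

\emph{The measure $\mu_{h_\theta}$ is concentrated on $\mathcal N_1$.} The true $x$ likely lies in $\mathcal N_1$, by \eqref{eq:typ} and Lemma~\ref{lem:regular}(a). By Markov's inequality, the true posterior of $x$ given $\theta$ and the data likely gives $\mathcal N_1$ mass $1-o(1)$. This posterior is proportional to $\mu=\mu_{h_\theta}$ on $\mathcal N_2$. Hence $\mu(\mathcal N_2\setminus\mathcal N_1)=o(1)\mu(\mathcal N_1)$. Strong log-concavity gives the Poincar\'e inequality $\operatorname{Var}_\mu f\le2\E_\mu\|\nabla f\|^2$ \cite{BL}. For $f=(1-\operatorname{dist}(x,\mathcal N_1)/L)_+$ it yields
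\[
\mu(\mathcal N_1)\big(1-\mu(\mathcal N_2)\big)\le\operatorname{Var}_\mu f\le2L^{-2}\mu(\mathcal N_2\setminus\mathcal N_1).
\]
So $\mu(\mathcal N_1)=1-o(1)$.

\emph{The measure $\mu_{h_{-\theta}}$ is concentrated on $\mathcal N_2$.} Each constraint defining $\mathcal N_k$ is even and involves at most two adjacent blocks. For the constraints in blocks $l\le L/2+1$, apply Lemma~\ref{lem:decay} to $h_\theta$ and $h_{-\theta}$, which differ in block $L$. For the others, apply it to $h_\theta$ and $-h_{-\theta}$, which differ in block $0$, and then reflect. In both cases the relevant blocks move by $O(\sqrt d\,2^{-L/2})=o(1)$. So $\mu_{h_{-\theta}}(\mathcal N_2)=1-o(1)$.

The integral of \eqref{eq:post} for the true sign is carried by $\mathcal N_1$ up to a factor $1+o(1)$, so it is at most $(1+o(1))Z(h_\theta)$. For the other sign, the integral over $\mathcal N_2$ alone is $(1-o(1))Z(h_{-\theta})$. This proves the claim about the posterior, and so any guess of $\theta$ is correct with probability at most $\frac12+o(1)$.

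By Lemma~\ref{lem:gap}, an estimate of $\ell_1$ within $1/20$ likely determines $\theta$. Therefore $\Omega(R/L^4)$ queries are necessary. Together with Lemma~\ref{lem:eps}, this proves the theorem.
\end{proof}

\section{Conclusions}\label{sec:concl}
In the sample model, a statistical leverage score can be found to relative error at a cost that is nearly linear in $K=\|A\|_F^2/\sigma_{\min}^2(A)$ for fixed rank. Up to logarithms, the optimal coefficient of $K$ in the query complexity is $\sqrt r+\epsilon^{-2}$, for both additive and relative error. For full column rank the complete answer is $\widetilde\Theta(\sqrt r\,K+r^2+K/\epsilon^2)$.

Two questions remain. For rank-deficient matrices with $r\ll K\ll r^3$, we do not know whether the term $r^{5/4}K^{3/4}$ can be lowered to $r^2$. Also, our optimality results concern queries only. The running time has a larger power of $r$, and for well-conditioned matrices at constant accuracy the solver of \cite{Chen} is faster.

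\end{document}
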